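\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tb}{\overline{T}}
\newcommand\dif{\mathop{}\!\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Boosting sets for the Ising perceptron model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a set $A\subset\{-1,1\}^N$ is the number of random half cubes $\{y: x\cdot y\geq\kappa\sqrt N\}$, with $x$ uniform in $\{-1,1\}^N$, that must be intersected with $A$ before nothing is left. We prove that for fixed $\kappa$, large $N$ and $k\ge 1$, the expected capacity of \emph{every} set of density $2^{-k}$ is smaller than that of the whole cube by $\Theta(k)$. It follows that, inside its critical window, the Ising perceptron is unaffected by any deterministic restriction of the cube of density $2^{-o(\sqrt N)}$, and that the scale $\sqrt N$ is optimal. For $\kappa<0$ we deduce that the smallest boosting set, the central object in Xu's proof of the sharp threshold, has cardinality $\Theta(\sqrt N)$.
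\end{abstract}

\section{Introduction}
Fix $\kappa\in\R$ and write $\Sigma_N=\{-1,1\}^N$. Each \emph{pattern} $x\in\Sigma_N$ determines a half cube
\begin{equation}
H(x):=\{y\in\Sigma_N: x\cdot y\geq\kappa\sqrt N\}\,.
\end{equation}
In the Ising perceptron under Bernoulli disorder, patterns are selected by independent Bernoulli variables $(\omega_x)_{x\in\Sigma_N}$ of mean $p$. For $A\subset\Sigma_N$, put
\begin{equation}
F_p(A):=\P_p\Big(A\cap\bigcap_{x:\omega_x=1}H(x)=\varnothing\Big)\,,
\end{equation}
and let $p_N(\theta)$ solve $F_p(\Sigma_N)=\theta$. Xu \cite{Xu} proved that $F_p(\Sigma_N)$ has a sharp threshold. His proof turns on \emph{boosting sets}: the set $\{x_1,\dots,x_m\}$ is $\theta'$-boosting if $F_p(\bigcap_{j\le m}H(x_j))\geq\theta'$. He shows that a boosting set in general position, with $m\le\exp((\log\log N)^{9/10})$, can be traded for $mN/\sqrt{\log N}$ random patterns. How many random patterns is a deterministic restriction really worth, and how large must a boosting set be?

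We answer both questions up to constant factors. The answer to the first depends only on the number of points that the restriction leaves, whether or not it is made of half cubes. Let $Y_1,Y_2,\dots$ be independent uniform patterns, and define the \emph{capacity}
\begin{equation}
M(A):=\min\{m\ge 0: A\cap H(Y_1)\cap\dots\cap H(Y_m)=\varnothing\}\,.
\end{equation}

\begin{thm}\label{thm:main}
For every $\kappa\in\R$ there are $c,C>0$ such that for $N$ sufficiently large, every real $k\in[1,N]$ and every $A\subset\Sigma_N$ with $|A|=2^{N-k}$,
\begin{equation}
ck\leq\E M(\Sigma_N)-\E M(A)\leq Ck\,.
\end{equation}
\end{thm}

There is no additive error depending on $N$. For instance, prescribing one coordinate, or the product of all coordinates, costs $O(1)$ patterns on average. Under Bernoulli disorder we obtain the following.

\begin{thm}\label{thm:threshold}
For every $\kappa\in\R$ there is $C>0$ such that the following holds for $N$ sufficiently large, all $p,\epsilon\in(0,1)$, and all $A$ and $k$ as in Theorem \ref{thm:main}.
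\begin{enumerate}
\item[(i)] $0\le F_p(A)-F_p(\Sigma_N)\leq Ck/\sqrt N$.
\item[(ii)] If $F_p(\Sigma_N)\geq\epsilon$ and $k\geq C\sqrt{N/\epsilon}$, then $F_p(A)\geq1-\epsilon$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:boost}
Fix $\kappa<0$ and $0<\theta<\theta'<1$, and let $p=p_N(\theta)$. For $N$ sufficiently large, the smallest $\theta'$-boosting set has cardinality between $c\sqrt N$ and $C\sqrt N$, where $c,C>0$ depend only on $(\kappa,\theta,\theta')$.
\end{cor}

The condition $\kappa<0$ cannot be dropped from the corollary. If $\kappa\geq0$ and $x,x'$ differ in one coordinate, then the four half cubes $H(\pm x),H(\pm x')$ have no common point. Theorem \ref{thm:threshold} still describes the boosting sets in that case, through the density of their intersection.

\subsection{Ising perceptron}
Krauth and M\'ezard \cite{KM} predicted the limit of $M(\Sigma_N)/N$. Bounds of order $N$ are due to Kim and Roche \cite{KR} and Talagrand \cite{Tal99} for $\kappa=0$, and were extended to all $\kappa$ in \cite{Xu}. Nakajima and Sun \cite{NS} generalized Xu's theorem to other constraints and disorders, and proved that the threshold is universal to first order. For Gaussian disorder and $\kappa=0$, the prediction was proved by Ding and Sun \cite{DS} and Huang \cite{Hua} under numerical conditions, whose verification is the subject of a recent preprint of Shmalo \cite{Shm}. These results locate the capacity to within $o(N)$. Much finer information is available for the symmetric perceptron, where the second moment method applies; see Altschuler \cite{Alt1} and Sah and Sawhney \cite{SS}.

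Arbitrary sets $A$ appear in Altschuler \cite{Alt2}, who proves concentration of the optimal margin under Gaussian disorder. We know of no earlier comparison between the capacity of an arbitrary $A$ and that of the cube at the precision of Theorem \ref{thm:main}. The natural approach through concentration falls short of it. Symmetry gives $\P(M(A)>m)\geq2^{-k}\P(M(\Sigma_N)>m)$, and even Gaussian tails at scale $\sqrt N$ would turn this only into the upper bound $O(\sqrt{kN})$. That says nothing about Theorem \ref{thm:threshold}(i), already for $k=1$.

We use no formula for the capacity. We do use that typical solutions are isolated. This was proved for the symmetric perceptron by Perkins and Xu \cite{PX} and Abbe, Li and Sly \cite{ALS}, and recently for the asymmetric one by Gong and Li \cite{GL}, using the FKG inequality. We need a variant for a mixture of two kinds of constraints. We prove it by the same correlation argument, and claim no novelty for that step.

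\subsection{Boosting sets and sharp threshold theorems}
The theorems of Friedgut and Bourgain \cite{Fri} and of Hatami \cite{Hat} say that a monotone function of small total influence has a small boosting set. One then shows that the boosting set can be replaced by a few random constraints. Friedgut did this for $k$-SAT, and \cite[Lemma 2.14]{Xu} does it for the perceptron. For $\kappa<0$, Theorem \ref{thm:main} and Lemma \ref{lem:density} below give the optimal rate of exchange: any $m$ fixed patterns lower the expected capacity by $O(m)$.

Our results also show where this route ends. By \cite[Proposition 1.4]{Xu}, total influence $I\geq 1$ yields boosting sets of cardinality $\exp(O(I^2))$. Boosting sets of cardinality $O(\sqrt N)$ do exist. So combining that proposition with the absence of small boosting sets cannot certify an influence of larger order than $\sqrt{\log N}$.

\section{Proof Outline}
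This section states the ingredients. The theorems are deduced from them in Section \ref{sec:thms}, and the ingredients are proved in Sections \ref{sec:sep}--\ref{sec:density}.

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on $\kappa$ and may change from line to line. We write $\dist$ for Hamming distance and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $Y$ denotes a uniform pattern independent of everything else. Let $b$ be the least integer with $b\geq\kappa\sqrt N$ and $b\equiv N\pmod 2$. Then $\sigma\in H(Y)$ if $Y\cdot\sigma\geq b$, and otherwise $Y\cdot\sigma\leq b-2$. Put
\[
\rho:=\P(\sigma\in H(Y))\in[c,1-c]\,,\qquad Q(S):=\P(S\cap H(Y)=\varnothing)\,.
\]

Let the patterns $Y_1,Y_2,\dots$ arrive at the times of an independent Poisson process of rate one. Let $S_t$ be the intersection of the half cubes that have arrived by time $t$, and set
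\[
A_t:=A\cap S_t\,,\qquad T(A):=\inf\{t\geq 0:A_t=\varnothing\}\,.
\]
Then $\E T(A)=\E M(A)$, and $F_p(A)=\P(T(A)\leq t)$ when $p=1-\exp(-t2^{-N})$.

By \cite[Lemma 2.2]{Xu}, $p_N(e^{-cN})\geq cN2^{-N}$. Also $\E|S_t|=2^Ne^{-(1-\rho)t}$. We can therefore fix $t_0=c_0N$ and $t_1=C_0N>2t_0$ such that
\begin{equation}\label{eq:t0t1}
\P(T(\Sigma_N)\leq2t_0)\leq e^{-cN}\,,\qquad\E|S_{t_1}|\leq e^{-N}\,.
\end{equation}
We mostly work with the truncated time $\Tb(A):=\min(\max(T(A),t_0),t_1)$.

Each point is removed at rate $1-\rho$. So if at most $n$ points are left at a stopping time, the expected number left $v$ time units later is at most $ne^{-(1-\rho)v}$. In particular, conditionally on the past,
\begin{equation}\label{eq:life}
\text{the time needed to remove $n$ given points has $L^2$ norm at most $C\log(2n)$.}
\end{equation}

\subsection{Separated sets}
Let $\eta=\eta(\kappa)\in(0,1/8)$ be the constant fixed in Lemma \ref{lem:angle}, and let $n_*:=\exp(N^{1/4})$.

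\begin{defn}
A set $S\subset\Sigma_N$ is separated if $\eta N\leq\dist(\sigma,\tau)\leq(1-\eta)N$ for all distinct $\sigma,\tau\in S$. It is regular if it is empty or has a separated subset with more than $(1-1/n_*)|S|$ elements.
\end{defn}

Note that a regular set with at most $n_*$ elements is separated. The first lemma below is essentially due to Talagrand \cite{Tal99}. The second is the isolation property mentioned in the introduction.

\begin{lemma}\label{lem:sudakov}
There is $\gamma=\gamma(\kappa)\in(0,1]$ such that for every nonempty separated $S$,
\[
Q(S)\leq\P\Big(\max_{\sigma\in S}Y\cdot\sigma\leq b+6\sqrt N\Big)\leq C|S|^{-\gamma}\,.
\]
\end{lemma}

\begin{lemma}\label{lem:regular}
For every $A\subset\Sigma_N$, with probability at least $1-e^{-c\sqrt N}$ the set $A_t$ is regular for all $t\in[t_0,t_1]$.
\end{lemma}

\subsection{Hitting a thickened set}
Let $\Gamma\sigma:=(g_j\sigma_{\pi(j)})_{j\le N}$, where $g\in\Sigma_N$ and the permutation $\pi$ are independent and uniform. The law of $(S_t)_{t\ge0}$ is invariant under such automorphisms. We would like to say that $\Gamma S$ meets any set of density $2^{-k}$ once $S$ is separated and has $e^{Ck}$ points. This is false: all points of $S$ may have the same parity, and the target may be a parity class. It becomes true if the target is enlarged a little.

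\begin{defn}
A set $B\subset\Sigma_N$ is an $r$-thickening of $A$ if it is a disjoint union of subcubes, each of which has dimension at most $r$ and meets $A$.
\end{defn}

Here a subcube of dimension $d$ is obtained by fixing $N-d$ coordinates. The free coordinates may differ from one subcube to another, and $B$ need not contain all of $A$.

\begin{proposition}\label{prop:hit}
There are constants $C_1,C_2$ with the following property. If $k\geq1$ and $|A|\geq2^{N-k}$, then $A$ has a $C_2k$-thickening $B$ such that for every separated $S$ with $|S|\geq e^{C_1k}$,
\[
\P(\Gamma S\cap B=\varnothing)\leq e^{-k}\,.
\]
\end{proposition}

\subsection{Removing the thickening}
The next proposition says that thickening gains a bounded number of patterns per dimension.

\begin{proposition}\label{prop:thick}
If $B$ is an $r$-thickening of $A$, then $\|(\Tb(B)-\Tb(A))_+\|_2\leq Cr$.
\end{proposition}

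One cannot hope to prove this by moving a given solution from $B$ into $A$, since changing one coordinate typically violates order $\sqrt N$ constraints. We instead change the constraints one at a time. There are order $N$ of them, so we need an error $O(1/N)$ for each. Part (ii) of the next lemma supplies it.

\begin{lemma}\label{lem:LO}
Let $S$ be separated, with $n:=|S|\geq1$.
\begin{enumerate}
\item[(i)] If $|u-b|\leq4\sqrt N$, then $\P(\max_{\sigma\in S}Y\cdot\sigma=u)\leq Cn^{-\gamma}/\sqrt N$.
\item[(ii)] If $n\leq n_*$ and $\varphi:S\to\Sigma_N$ satisfies $\dist(\sigma,\varphi(\sigma))\leq1$ for all $\sigma$, then
\[
Q(\varphi(S))-Q(S)\leq Cn^{-\gamma/2}/N\,.
\]
\end{enumerate}
\end{lemma}

\subsection{Three further estimates}
The following lemmas are used, respectively, for the lower bound in Theorem \ref{thm:main}, for Theorem \ref{thm:threshold}(ii), and for Corollary \ref{cor:boost}.

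\begin{lemma}\label{lem:occupation}
For real $n\in[1,2^N]$, we have $L(n):=\int_{t_0}^{t_1}\P(1\leq|S_t|\leq n)\dif t\geq c\log(2n)$.
\end{lemma}

\begin{lemma}\label{lem:var}
For every $A\subset\Sigma_N$, we have $\Var\,\Tb(A)\leq CN$.
\end{lemma}

\begin{lemma}\label{lem:density}
If $\kappa<0$ and $1\leq m\leq cN$, then $|\bigcap_{j\leq m}H(x_j)|\geq2^{N-Cm}$ for all $x_1,\dots,x_m\in\Sigma_N$.
\end{lemma}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:threshold}}\label{sec:thms}
\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $D:=\Tb(\Sigma_N)-\Tb(A)\ge0$. We will show that
\begin{equation}\label{eq:D}
ck\leq\E D\leq Ck\,.
\end{equation}
This suffices. Indeed, if $T(A)<t_0$ and $T(\Sigma_N)>2t_0$, then $D\geq t_0$. Hence
\[
D\leq T(\Sigma_N)-T(A)\leq2D+t_0\one_{\{T(\Sigma_N)\leq2t_0\}}+(T(\Sigma_N)-t_1)_+\,,
\]
and the last two terms have exponentially small mean by \eqref{eq:t0t1}.

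We start with the lower bound. By symmetry, the conditional mean of $|A_t|$ given $|S_t|$ is $2^{-k}|S_t|$. So Markov's inequality and Lemma \ref{lem:occupation} give
\[
\E D=\int_{t_0}^{t_1}\P(S_t\neq\varnothing,\ A_t=\varnothing)\dif t\geq\tfrac12L(2^{k-1})\geq ck\,.
\]

For the upper bound, put $k_i:=2^ik$, and let $i_*$ be the first $i\geq0$ with $k_i\geq N$. For $i<i_*$, let $B_i$ be the thickening of $A$ given by Proposition \ref{prop:hit} with parameter $k_i$. Let $B_{i_*}:=\Sigma_N$, which is a $k_{i_*}$-thickening of $A$. Define
\[
s_i:=\inf\{t\geq t_0:|S_t|<2e^{C_1k_i}\}\,,\qquad G_i:=\{\Tb(B_i)\geq\min(s_i,t_1)\}\,.
\]
The event $G_{i_*}$ always occurs. On $G_i$,
\[
D\leq X_i:=(T(\Sigma_N)-s_i)_++(\Tb(B_i)-\Tb(A))_+\,,
\]
and $\|X_i\|_2\leq Ck_i$ by \eqref{eq:life} and Proposition \ref{prop:thick}.

Let $i<i_*$. Let $S^*$ be the value of $S_t$ just before time $\min(s_i,t_1)$. If $G_i$ fails, then $s_i>t_0$, $|S^*|\geq2e^{C_1k_i}$ and $S^*\cap B_i=\varnothing$. Outside the exceptional event of Lemma \ref{lem:regular}, the set $S^*$ then contains a separated set of at least $e^{C_1k_i}$ points. The law of $S^*$ is invariant under automorphisms, so we may replace $S^*$ by $\Gamma S^*$ with $\Gamma$ independent. Proposition \ref{prop:hit} now gives
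\[
\P(G_i^c)\leq e^{-k_i}+e^{-c\sqrt N}\leq Ck_i^{-4}\,,
\]
where we used $k_i\leq N$. Split according to the first $i$ for which $G_i$ occurs. By the Cauchy--Schwarz inequality,
\[
\E D\leq\|X_0\|_2+\sum_{i=1}^{i_*}\|X_i\|_2\,\P(G_{i-1}^c)^{1/2}\leq Ck+C\sum_{i\geq1}k_i^{-1}\leq Ck\,.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:threshold}]
Let $t$ be the time corresponding to $p$, and let $P_t$ be the number of arrivals by time $t$. It is independent of $(Y_i)$, and $\max_m\P(P_t=m)\leq C/\sqrt t$. For $t\geq t_0$, Theorem \ref{thm:main} gives
\[
F_p(A)-F_p(\Sigma_N)=\P\big(M(A)\leq P_t<M(\Sigma_N)\big)\leq Ck/\sqrt N\,.
\]
For $t<t_0$, this bound at $t_0$ and \eqref{eq:t0t1} give $F_p(A)\leq\P(T(A)\leq t_0)\leq e^{-cN}+Ck/\sqrt N$. This proves (i).

In (ii), $k\leq N$ forces $\epsilon\geq1/N$. So $t>t_0$ by \eqref{eq:t0t1}, and the conclusion follows from \eqref{eq:t0t1} if $t\geq t_1$. Assume $t\in(t_0,t_1)$, so that $F_p(\cdot)=\P(\Tb(\cdot)\leq t)$. Let $V=CN$ be the bound of Lemma \ref{lem:var}. Since $\P(\Tb(\Sigma_N)\leq t)\geq\epsilon$, Chebyshev's inequality gives $\E\Tb(\Sigma_N)\leq t+\sqrt{V/\epsilon}$. If the constant in (ii) is large enough, \eqref{eq:D} yields $\E\Tb(A)\leq t-\sqrt{V/\epsilon}$. A second use of Chebyshev's inequality gives $\P(\Tb(A)>t)\leq\epsilon$.
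\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:boost}]
Consider a $\theta'$-boosting set of $m\leq cN$ patterns. The function $F_p$ decreases under inclusion, so Lemma \ref{lem:density} and Theorem \ref{thm:threshold}(i) give $\theta'-\theta\leq Cm/\sqrt N$. This is the lower bound. Next, the intersection of $m$ random half cubes has expected density $\rho^m$, so some choice of $m$ patterns leaves density at most $\rho^m$. For $m$ a large multiple of $\sqrt N$, these patterns are $\theta'$-boosting by Theorem \ref{thm:threshold}(ii) with $\epsilon=\min(\theta,1-\theta')$, or trivially so if the intersection is empty.
\end{proof}

\section{Properties of separated sets}\label{sec:sep}
\begin{proof}[\bf Proof of Lemma \ref{lem:sudakov}]
We use Sudakov minoration for Bernoulli processes \cite[Section 6.4]{Tal21}. It states that if $v_1,\dots,v_n\in[-1,1]^N$ are at mutual Euclidean distance at least $a$, then $\E\max_iY\cdot v_i\geq c\min(a\sqrt{\log n},a^2)$, with $c$ absolute. Take $a=2\sqrt{\eta N}$ and $n=|S|\leq2^N$. Then $\Lambda:=\max_{\sigma\in S}Y\cdot\sigma$ has mean at least $c\sqrt{N\log n}$. Changing one coordinate of $Y$ changes $\Lambda$ by at most $2$, so $\P(\Lambda\leq\E\Lambda-v)\leq e^{-v^2/(2N)}$ for $v\geq0$. The probability in the lemma is thus at most $\exp(-\frac12(c\sqrt{\log n}-C)_+^2)\leq Cn^{-\gamma}$.
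\end{proof}

For $x\in\Sigma_N$, let $\mathcal N(x)$ be the set of $z\neq x$ with $\dist(x,z)\notin[2\eta N,(1-2\eta)N]$.

\begin{lemma}\label{lem:angle}
We have $r(x,z):=\P(x\in H(Y),\,z\notin H(Y))\geq c\sqrt{\dist(x,z)/N}$. Moreover, $\eta$ can be chosen so that
\begin{equation}\label{eq:planted}
\sum_{z\in\mathcal N(x)}\exp(-t_0\,r(x,z)/2)\leq e^{-c\sqrt N}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\dist(x,z)\geq1$. Let $U$ and $V$ be the sums of $Y_ix_i$ over the coordinates where $x$ and $z$ agree and disagree, respectively. They are independent, and the event in question is $b-V\leq U<b+V$.

Suppose $d\leq N/2$. By the Paley--Zygmund and Chebyshev inequalities, $V\in[\sqrt d/2,10\sqrt d]$ with probability at least $c$. Given such a $V$, the variable $U$ takes each of the $V$ values $b-V,b-V+2,\dots,b+V-2$ with probability at least $c/\sqrt N$. If instead $d>N/2$, it suffices that $V>|b|+2\sqrt N$ and $|U|\leq2\sqrt N$, which has probability at least $c$. This proves the first claim.

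The sum in \eqref{eq:planted} is therefore at most
\[
\sum_{1\leq d<2\eta N}\exp\big(d\log(eN/d)-c\sqrt{dN}\big)+e^{-cN}\sum_{0\le d<2\eta N}\binom Nd\,,
\]
with $c$ independent of $\eta$. Since $\sqrt s\log(e/s)\to0$ as $s\to0$, a small $\eta$ gives \eqref{eq:planted}.
\end{proof}

The next lemma is the correlation argument; compare \cite{GL}.

\begin{lemma}\label{lem:harris}
Let $(\xi_e)_{e\in E}$ be finitely many independent Bernoulli variables, each of mean less than one. Attach a set $E_\sigma\subset E$ to each $\sigma$ in a finite set, and let $S:=\{\sigma:\xi_e=0\text{ for all }e\in E_\sigma\}$. If $G$ is a decreasing event and $h\ge0$ is nonincreasing on the positive integers, then for each $\sigma$,
\[
\E[h(|S|);\,\sigma\in S,\,G]\leq\P(G\mid\sigma\in S)\,\E[h(|S|);\,\sigma\in S]\,.
\]
\end{lemma}

\begin{proof}
Given $\sigma\in S$, the variables $(\xi_e)_{e\notin E_\sigma}$ are still independent. As functions of them, $h(|S|)$ is increasing and $\one_G$ is decreasing. By Harris's inequality \cite{Har}, they are nonpositively correlated.
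\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:regular}]
Fix $t\geq t_0$. Call $\sigma$ \emph{crowded} if $S_{t_0}$ meets $\mathcal N(\sigma)$. The uncrowded points of $A_t$ form a separated set. Given $\sigma\in A_t$, a point $z$ lies in $S_{t_0}$ with probability $\exp(-t_0r(\sigma,z))$. So $\sigma$ is crowded with conditional probability at most $e^{-c\sqrt N}$, by \eqref{eq:planted}.

Apply Lemma \ref{lem:harris} to $A_t$ with $h(n)=1/n$, where the $\xi_e$ record whether a given pattern arrives in $[0,t_0]$, or in $(t_0,t]$. Summing over $\sigma\in A$, we get
\begin{equation}\label{eq:crowded}
\E\Big[\frac{|\{\sigma\in A_t:\sigma\text{ is crowded}\}|}{|A_t|};\ A_t\neq\varnothing\Big]\leq e^{-c\sqrt N}\,.
\end{equation}
Hence $A_t$ is irregular with probability at most $n_*e^{-c\sqrt N}$. After the first irregular time, with probability $1/e$ no pattern arrives for one time unit. So the probability of an irregular time in $[t_0,t_1]$ is at most $e\int_{t_0}^{t_1+1}\P(A_t\text{ is irregular})\dif t$, and the lemma follows.
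\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:occupation}]
Let $S$ be nonempty and regular, and put $X:=\log\frac{1+|S|}{1+|S\cap H(Y)|}$. We claim that
\begin{equation}\label{eq:Xtail}
\P(X>v)\leq Ce^{-\gamma v}\qquad\text{for }v\geq0\,.
\end{equation}
Take a separated $S'\subset S$ with $|S'|\geq|S|/2$. If $X>v$, then $1+|S'\cap H(Y)|<4e^{-v}|S'|$. We may thus assume that $m:=\lfloor e^v/8\rfloor$ lies in $[1,|S'|]$. On $\{X>v\}$, a uniform $m$-element subset of $S'$ misses $H(Y)$ with conditional probability at least $1/2$. Lemma \ref{lem:sudakov} gives $\P(X>v)\leq Cm^{-\gamma}$, which is \eqref{eq:Xtail}.

Let $\Psi(z):=\log(1+\min(z,n))$. One new pattern lowers $\Psi(|S|)$ by $(X-h)_+$, where $h:=(\log\frac{1+|S|}{1+n})_+$. By \eqref{eq:Xtail}, the expected decrease is at most $Ce^{-\gamma h}$. For irregular $S$ it is at most $N$. Integrating in time and using Lemma \ref{lem:regular},
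\[
\E\Psi(|S_{t_0}|)-\E\Psi(|S_{t_1}|)\leq CL(n)+C\sum_{j\geq1}2^{-\gamma j}\int_{t_0}^{t_1}\P(n<|S_t|\leq2^jn)\dif t+1\,.
\]
Once $|S_t|\leq2^jn$, the probability that more than $n$ points are left $v$ time units later is at most $2^je^{-(1-\rho)v}$. So the $j$-th integral is at most $Cj$, and the sum is bounded. By \eqref{eq:t0t1}, $\E\Psi(|S_{t_1}|)\leq1$. Also $|S_{t_0}|\geq e^{(1-\rho)t_0/2}$ with probability at least $1/2$: a smaller set is exponentially unlikely to last until time $2t_0$, and \eqref{eq:t0t1} applies. As $n\leq2^N$, it follows that $\E\Psi(|S_{t_0}|)\geq c\log n$. Thus
\begin{equation}\label{eq:Lweak}
L(n)\geq c\log n-C\,.
\end{equation}

Since $L$ is nondecreasing, it remains to show that $L(1)\geq c$. By \eqref{eq:Lweak}, there is a constant $n_0$ with $L(n_0)\geq3$. By Lemma \ref{lem:regular},
\[
\int_{t_0}^{t_1-1}\P(1\leq|S_t|\leq n_0,\ S_t\text{ is separated})\dif t\geq1\,.
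\]
Given such a set $S_t=\{\sigma_0,\dots,\sigma_m\}$, consider the event that exactly $m$ patterns arrive in $(t,t+1]$, and that the $j$-th of them keeps $\sigma_0$ and excludes $\sigma_j$. It has probability at least $c$ by Lemma \ref{lem:angle}, and it forces $|S_{t+1}|=1$. Hence $L(1)\geq c$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:var}]
The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP} bounds the variance of a functional by the mean square effect of adding one point, integrated against the intensity. Adding the pattern $Y$ after time $t_1$ does not change $\Tb(A)$. Adding it earlier lowers $\Tb(A)$ by at most
\[
W:=\int_{t_0}^{t_1}\one_{E_t}\dif t\,,\qquad\text{where }E_t:=\{A_t\neq\varnothing,\ A_t\cap H(Y)=\varnothing\}\,.
\]
So $\Var\,\Tb(A)\leq t_1\E W^2$. Now $W^2\leq2\int_{t_0}^{t_1}(T(A)-t)\one_{E_t}\dif t$. By \eqref{eq:life} and Lemmas \ref{lem:sudakov} and \ref{lem:regular},
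\begin{align*}
\E W^2&\leq C\int_{t_0}^{t_1}\E\big[Q(A_t)\log(2|A_t|);\,A_t\neq\varnothing\big]\dif t\\
&\leq1+C\sum_{j\geq1}j2^{-\gamma j}\int_{t_0}^{t_1}\P(1\leq|A_t|\leq2^j)\dif t\,.
\end{align*}
The last integral is at most $Cj$ by \eqref{eq:life}. Hence $\E W^2\leq C$.
\end{proof}

\section{Proof of Proposition \ref{prop:hit}}
We reveal $\Gamma$ one coordinate at a time, and follow a power of the conditional density of $A$ along each point of $S$. The choice of exponents is modeled on reverse hypercontractivity \cite{Bor,MORSS}. That computation needs small increments, so we overwrite every coordinate that would have a large effect. Overwriting influential coordinates is a familiar device in attacks on coin-flipping protocols; see for example \cite{EMM}.

Put $\epsilon:=\eta/10$ and $q:=\lceil2/\epsilon\rceil$. By Taylor's formula, there is $a\in(0,\epsilon/2]$ such that, with $\delta_0:=a/q$,
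\begin{align}
(1+y)^q&\geq1+qy+(1-\epsilon)q^2y^2/2&&\text{for }|y|\leq\delta_0\,,\label{eq:taylor1}\\
(1+y)^{-\epsilon}&\leq1-\epsilon y+\epsilon(1+\epsilon)^2y^2/2&&\text{for }|y|\leq2a\,.\label{eq:taylor2}
\end{align}
Let $n:=\lceil e^{C_1k}\rceil$ and $\ell:=\lceil C_3k\rceil$. We choose first $C_1$ and then $C_3$ so large that, for all $k\geq1$,
\begin{equation}\label{eq:nl}
(2^{qk+1}/n)^\epsilon\leq e^{-k}/2\,,\qquad n^2\sum_{m\geq\ell}2e^{-\eta^2m/2}\leq e^{-k}/2\,.
\end{equation}
If $\ell\geq N$, take $B=\Sigma_N$. Otherwise let $N':=N-\ell$.

\subsection{Construction of the thickening}
For a word $x\in\{-1,1\}^j$, let $f(x)$ be the proportion of its extensions to $\Sigma_N$ that lie in $A$. For $j<N'$, define $\delta(x)\in[-1,1]$ by $f(x,\pm1)=f(x)(1\pm\delta(x))$, with $\delta(x):=0$ if $f(x)=0$. Call $x$ \emph{forcing} if $|\delta(x)|>\delta_0$.

For $y\in\{-1,1\}^{N'}$, define $x=\Phi(y)$ from left to right:
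\[
x_j:=\begin{cases}\operatorname{sign}\delta(x_1,\dots,x_{j-1})&\text{if $(x_1,\dots,x_{j-1})$ is forcing,}\\ y_j&\text{otherwise.}\end{cases}
\]
Let $K(x)$ be the set of positions $j$ at which the first case applies. It depends only on $x$. For $x$ in the image of $\Phi$, induction on $j$ shows that $\Phi^{-1}(x)$ is the subcube of words that agree with $x$ outside $K(x)$. In particular it contains $x$.

Put $r:=\log n/(q\log(1+\delta_0))$. Let $B$ be the union of the subcubes $\Phi^{-1}(x)\times\{-1,1\}^\ell$ over all $x$ in the image of $\Phi$ with $f(x)>0$ and $|K(x)|\leq r$. These subcubes are disjoint and have dimension at most $r+\ell\leq C_2k$. Each meets $A$, because it contains all extensions of $x$. So $B$ is a $C_2k$-thickening of $A$.

\subsection{A supermartingale}
We may assume $|S|=n$. Let $\mathcal F_j$ be generated by $(g_i,\pi(i))_{i\leq j}$. For $\sigma\in S$, let $x^\sigma$ be the image under $\Phi$ of the first $N'$ coordinates of $\Gamma\sigma$. Its prefix $x^\sigma_{\leq j}$ is $\mathcal F_j$-measurable. For $0\le j\leq N'$, set
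\[
W_j(\sigma):=f(x^\sigma_{\leq j})^q\,(1+\delta_0)^{-q|K(x^\sigma)\cap\{1,\dots,j\}|}\in[0,1]\,,\qquad Z_j:=\sum_{\sigma\in S}W_j(\sigma)\,.
\]
Then $Z_0\geq n2^{-qk}$. If $Z_{N'}\geq2$, some $\sigma$ has $W_{N'}(\sigma)\geq1/n$. For this $\sigma$ we have $f(x^\sigma)>0$ and $|K(x^\sigma)|\leq r$, so that $\Gamma\sigma\in B$. It therefore suffices to prove that $\P(Z_{N'}<2)\leq e^{-k}$.

Let $R_j(\sigma,\tau)$ be the average of $\sigma_i\tau_i$ over $i\notin\{\pi(1),\dots,\pi(j)\}$. For distinct $\sigma,\tau\in S$, separation means that $|R_0(\sigma,\tau)|\leq1-2\eta$. Call $j$ \emph{bad} if $|R_j(\sigma,\tau)|>1-\eta$ for some distinct $\sigma,\tau\in S$. Hoeffding's inequality for sampling without replacement gives $\P(|R_j-R_0|>\eta)\leq2e^{-\eta^2(N-j)/2}$ for each pair. By \eqref{eq:nl},
\begin{equation}\label{eq:bad}
\P(\text{some $j\leq N'$ is bad})\leq e^{-k}/2\,.
\end{equation}
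Let $\nu$ be the first $j$ such that $j$ is bad, or $Z_j<2$, or $j=N'$. We claim that $Z_{\min(j,\nu)}^{-\epsilon}$ is a supermartingale.

Condition on $\mathcal F_j$, with $j<\nu$. The weights $w_\sigma:=W_j(\sigma)/Z_j$ sum to one and are at most $1/2$. Put $\delta_\sigma:=0$ if $x^\sigma_{\leq j}$ is forcing, and $\delta_\sigma:=\delta(x^\sigma_{\leq j})$ otherwise. Put $\zeta_\sigma:=g_{j+1}\sigma_{\pi(j+1)}$. A forced step multiplies $f$ by more than $1+\delta_0$. So in both cases,
\[
W_{j+1}(\sigma)\geq W_j(\sigma)(1+\delta_\sigma\zeta_\sigma)^q\,.
\]
By \eqref{eq:taylor1}, $Z_{j+1}/Z_j\geq1+X$, where
\[
X:=U+(1-\epsilon)V/2\,,\qquad U:=q\sum_\sigma w_\sigma\delta_\sigma\zeta_\sigma\,,\qquad V:=q^2\sum_\sigma w_\sigma\delta_\sigma^2\,.
\]
Here $|U|\leq a$, and $V\leq a^2$ is $\mathcal F_j$-measurable, so $|X|\le 2a$. Conditionally on $\mathcal F_j$ we have $\E\zeta_\sigma=0$ and $\E\zeta_\sigma\zeta_\tau=R_j(\sigma,\tau)$. Hence $\E U=0$, and
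\[
\E U^2\leq(1-\eta)q^2\Big(\sum_\sigma w_\sigma|\delta_\sigma|\Big)^2+\eta q^2\sum_\sigma w_\sigma^2\delta_\sigma^2\leq(1-\eta/2)V=(1-5\epsilon)V\,.
\]
It follows that $\E X=(1-\epsilon)V/2$ and $\E X^2\leq(1-4\epsilon)V$. Since $(1+\epsilon)^2(1-4\epsilon)\leq1-\epsilon$, inequality \eqref{eq:taylor2} gives $\E(1+X)^{-\epsilon}\leq1$. This proves the claim.

By optional stopping and \eqref{eq:nl}, $\P(Z_\nu<2)\leq(2/Z_0)^\epsilon\leq e^{-k}/2$. If $Z_\nu\geq2$ and no $j\le N'$ is bad, then $\nu=N'$. Together with \eqref{eq:bad}, this completes the proof.\qed

\section{Proof of Lemma \ref{lem:LO}}
Part (i) is a Littlewood--Offord inequality for polytopes, of the kind proved by O'Donnell, Servedio and Tan \cite{OST}. We derive it from a monotonicity argument whose Gaussian analogue appears in \cite{CCK}. For part (ii) we must gain the factor $N^{-1/2}$ twice.

\begin{lemma}\label{lem:mono}
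Let $\sigma\in\Sigma_N$, and let $J$ be a set of at least $\eta N$ coordinates. Let $E$ be an event depending on $Y$ that is preserved when any $Y_i$ with $i\in J$ is changed to $\sigma_i$. Suppose that $|\sum_{i\notin J}Y_i\sigma_i|\leq2$ on $E$. Then for $|u-b|\leq4\sqrt N$,
\[
\P(E,\ Y\cdot\sigma=u)\leq\frac C{\sqrt N}\,\P(E,\ u\leq Y\cdot\sigma\leq u+2\sqrt N)\,.
\]
\end{lemma}

\begin{proof}
Condition on $(Y_i)_{i\notin J}$, and let $W:=\sum_{i\in J}Y_i\sigma_i$. A uniform point of $\{W=w+2\}$ is obtained from a uniform point of $\{W=w\}$ by correcting a uniformly chosen coordinate $i\in J$ with $Y_i\neq\sigma_i$. Hence $\P(E\mid W=w)$ is nondecreasing in $w$. The value of $w$ corresponding to $Y\cdot\sigma=u$ is $O(\sqrt N)$. By Stirling's formula, $\P(W=w+2j)\geq c\,\P(W=w)$ for all integers $0\leq j\leq\sqrt N$. Sum over $j$.
\end{proof}

Order $S$ arbitrarily. For (i), apply Lemma \ref{lem:mono} with $J$ the set of all coordinates, and $E$ the event that $\sigma$ is the first maximizer of $\tau\mapsto Y\cdot\tau$ on $S$. Sum over $\sigma$ and use Lemma \ref{lem:sudakov}.

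We turn to (ii). For $n=1$ the left side vanishes, so let $n\geq2$. Define the gap
\[
G_\sigma=G_\sigma(Y):=Y\cdot\sigma-\max_{\tau\in S\setminus\{\sigma\}}Y\cdot\tau\,.
\]

\medskip\noindent\emph{Step 1: the first order term cancels.}
Replace the points of $S$ by their images one at a time. Consider the step at which $\sigma$ is replaced by a point $\sigma'$ that differs from it in coordinate $i$. Let $\mathcal K$ be the set of patterns whose half cube contains none of the other current points. Let $Y^i$ be $Y$ with coordinate $i$ reversed. At this step $Q$ increases by
\[
\P(Y\in\mathcal K,\ Y\cdot\sigma\geq b>Y\cdot\sigma')-\P(Y\in\mathcal K,\ Y\cdot\sigma'\geq b>Y\cdot\sigma)\,.
\]
The substitution $Y\mapsto Y^i$ exchanges $Y\cdot\sigma$ and $Y\cdot\sigma'$. Applying it in the second term shows that the increase is at most $\P(Y\cdot\sigma=b,\ Y\in\mathcal K,\ Y^i\notin\mathcal K)$. On this event, the largest inner product of $Y$ with the other current points is exactly $b-2$. Each current point is within distance one of its original, so $0\leq G_\sigma\leq4$. Thus
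\begin{equation}\label{eq:step1}
Q(\varphi(S))-Q(S)\leq\sum_{\sigma\in S}\P(0\leq G_\sigma\leq4,\ Y\cdot\sigma=b)\,.
\end{equation}

\medskip\noindent\emph{Step 2: averaging the level.}
For $\tau\neq\sigma$, let $E_{\sigma,\tau}$ be the event that $0\leq G_\sigma\leq4$ and that $\tau$ is the first maximizer on $S\setminus\{\sigma\}$. Let $J:=\{i:\sigma_i=\tau_i\}$, so that $|J|\geq\eta N$. Changing $Y_i$ from $-\sigma_i$ to $\sigma_i$, for $i\in J$, raises both $Y\cdot\sigma$ and $Y\cdot\tau$ by $2$, and raises no inner product by more. So it preserves $E_{\sigma,\tau}$. On this event, $\sum_{i\notin J}Y_i\sigma_i=G_\sigma/2\in[0,2]$. Apply Lemma \ref{lem:mono} and sum over $\tau$. With $I$ the set of integers in $[b,b+2\sqrt N]$ of the same parity as $N$, we get
\begin{equation}\label{eq:step2}
\P(0\leq G_\sigma\leq4,\ Y\cdot\sigma=b)\leq\frac C{\sqrt N}\,\P(0\leq G_\sigma\leq4,\ Y\cdot\sigma\in I)\,.
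\end{equation}

\medskip\noindent\emph{Step 3: opening the gap.}
Let $\ell:=\lceil C_4\log(2n)\rceil$, with $C_4$ a large constant. As $n\leq n_*$, we have $\ell\leq\sqrt N$. Fix $\sigma$ and $u\in I$, and condition on $Y\cdot\sigma=u$. Choose $\ell$ of the coordinates with $Y_i\neq\sigma_i$ uniformly at random, and reverse them. The resulting pattern $Y'$ is uniform on $\{y:y\cdot\sigma=u+2\ell\}$.

Each reversed coordinate at which $\sigma_i\neq\tau_i$ raises $Y\cdot(\sigma-\tau)$ by $4$, and the others leave it unchanged. Suppose that $G_\sigma(Y)\geq0$ and $G_\sigma(Y')\leq4$. Then there is $\tau\neq\sigma$ with $0\leq Y\cdot(\sigma-\tau)\leq4$, for which at most one reversed coordinate has $\sigma_i\neq\tau_i$. The first of these conditions has unconditional probability at most $C/\sqrt N$. It also implies that at least $\dist(\sigma,\tau)/2-1\geq\eta N/3$ coordinates satisfy both $Y_i\neq\sigma_i$ and $\sigma_i\neq\tau_i$. So, given $Y$, the second condition has probability at most $2(1-\eta/3)^{\lfloor\ell/2\rfloor}\leq Ce^{-c\ell}$.

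Let $\beta(u):=\sum_\sigma\P(G_\sigma>4,\ Y\cdot\sigma=u)$. Since $\P(Y\cdot\sigma=v)/\P(Y\cdot\sigma=v+2)=(N+v+2)/(N-v)$, we have $\P(Y\cdot\sigma=u)\leq(1+C\ell/\sqrt N)\,\P(Y\cdot\sigma=u+2\ell)$ for $u\in I$. Summing over $\sigma$, $\tau$ and $u$ gives
\[
\sum_\sigma\P(G_\sigma\geq0,\ Y\cdot\sigma\in I)\leq\Big(1+\frac{C\ell}{\sqrt N}\Big)\sum_{u\in I}\beta(u+2\ell)+\frac{Cn^2e^{-c\ell}}{\sqrt N}\,.
\]
Subtract $\sum_{u\in I}\beta(u)$ from both sides. The events defining $\beta(u)$ are disjoint, so part (i) gives $\beta(u)\leq Cn^{-\gamma}/\sqrt N$ for $b\leq u\leq b+4\sqrt N$. Also $|I|\leq\sqrt N+1$, and $I+2\ell$ has at most $\ell$ points outside $I$. For $C_4$ large, we conclude that
\begin{equation}\label{eq:step3}
\sum_\sigma\P(0\leq G_\sigma\leq4,\ Y\cdot\sigma\in I)\leq\frac{C(\ell n^{-\gamma}+n^2e^{-c\ell})}{\sqrt N}\leq\frac{Cn^{-\gamma/2}}{\sqrt N}\,.
\end{equation}
Part (ii) follows from \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}.\qed

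\section{Proof of Proposition \ref{prop:thick}}
Choose a point of $A$ in each subcube of $B$. Halve every subcube of positive dimension, keeping the half that contains the chosen point. After at most $r$ rounds we are left with a subset of $A$. By the triangle inequality in $L^2$, it suffices to prove the following bound for one round.

\begin{lemma}
Let $A,A'\subset\Sigma_N$ be disjoint. Let $\varphi:A'\to A$ be injective, with $\dist(\sigma,\varphi(\sigma))=1$ for all $\sigma\in A'$. Then $\|\Tb(A\cup A')-\Tb(A)\|_2\leq C$.
\end{lemma}

\begin{proof}
Extend $\varphi$ to $A$ by the identity.

\medskip\noindent\emph{Step 1: interpolation.}
Mark each arriving pattern independently with probability $\lambda\in[0,1]$. A point $\sigma\in A\cup A'$ passes an unmarked pattern $y$ if $\sigma\in H(y)$, and passes a marked one if $\varphi(\sigma)\in H(y)$. The marks have no effect on $A_t$. Let $A'_u$ be the set of points of $A'$ that pass all patterns up to time $u$, and let $T'$ be the time at which it becomes empty. Each point is still removed at rate $1-\rho$, so \eqref{eq:life} remains valid. Put
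\[
D_\lambda:=(\min(T',t_1)-\Tb(A))_+\,,\qquad g(\lambda):=\E D_\lambda^2\,.
\]
Then $D_0=\Tb(A\cup A')-\Tb(A)$. Also $D_1=0$, since $\varphi(A')\subset A$. So $g(1)=0$, and we must bound $g(0)$.

Below, all double integrals are over $t_0\leq t\leq u\leq t_1$. For such $(t,u)$, write $S:=A_t\cup A'_u$. Then
\[
g(\lambda)=2\iint\P(A_t=\varnothing,\ A'_u\neq\varnothing)\dif t\dif u=2\iint\big[\P(A_t=\varnothing)-\P(S=\varnothing)\big]\dif t\dif u\,.
\]
Classify the arrivals by their pattern, their mark, and the interval among $[0,t_0]$, $(t_0,t]$, $(t,u]$ in which they fall. The numbers of arrivals in these classes are independent Poisson variables. The derivative of a probability with respect to one of their means is the expected effect of one extra arrival in that class. Therefore, with $\Delta:=Q(\varphi(S))-Q(S)$,
\[
\partial_\lambda\P(S=\varnothing)=t\,\E\Delta+(u-t)\,\E[\Delta;\,A_t=\varnothing]\,,
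\]
and so
\begin{equation}\label{eq:gprime}
-g'(\lambda)\leq2t_1\iint\E\Delta_+\dif t\dif u\,.
\end{equation}
Note that $\Delta=0$ unless $A'_u\neq\varnothing$.

\medskip\noindent\emph{Step 2: separation in the interpolated model.}
If $\lambda\leq1/2$, let $\psi$ be the identity and call the unmarked patterns \emph{main}. Otherwise let $\psi:=\varphi$ and call the marked patterns main. Call $\sigma$ crowded if some $z\in\mathcal N(\psi(\sigma))$ lies in $H(y)$ for every main pattern $y$ that arrives by time $t_0$. Main patterns arrive at rate at least $1/2$. So by \eqref{eq:planted}, given $\sigma\in S$, the point $\sigma$ is crowded with probability at most $e^{-c\sqrt N}$.

Apply Lemma \ref{lem:harris} as in \eqref{eq:crowded}, with one variable $\xi_e$ for each class of arrivals. Outside an event of probability $n_*e^{-c\sqrt N}$, the set $S$ is empty or fewer than $|S|/n_*$ of its points are crowded. We work outside this event, with $S\neq\varnothing$.

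Suppose that $\sigma,\tau\in S$ are uncrowded and $\varphi(\sigma)\neq\varphi(\tau)$. Then $\psi(\sigma)$ and $\psi(\tau)$ are at distance between $2\eta N$ and $(1-2\eta)N$. So both $\{\sigma,\tau\}$ and $\{\varphi(\sigma),\varphi(\tau)\}$ are separated. Recall also that $\varphi$ is at most two-to-one.

If $|S|>n_*$, it follows that $\varphi(S)$ contains a separated set of at least $n_*/4$ points. Then $\Delta\leq Cn_*^{-\gamma}$ by Lemma \ref{lem:sudakov}.

If $|S|\leq n_*$, no point of $S$ is crowded. Let $S^\circ\subset S$ contain one point from each fiber of $\varphi$ that meets $S$. Then $S^\circ$ is separated, $|S^\circ|\geq|S|/2$, and
\[
\Delta=\big[Q(\varphi(S^\circ))-Q(S^\circ)\big]+\big[Q(S^\circ)-Q(S)\big]\,.
\]
The first bracket is bounded by Lemma \ref{lem:LO}(ii). The second vanishes outside the event $\mathcal T$ that $\varphi(\sigma)\in A_t$ for some $\sigma\in A'_u$. If $H(Y)$ meets $S$ but not $S^\circ$, then $\max_{\sigma\in S^\circ}Y\cdot\sigma=b-2$. So Lemma \ref{lem:LO}(i) bounds the second bracket, and
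\begin{equation}\label{eq:Delta}
\Delta\leq\frac CN|S|^{-\gamma/2}\big(1+\sqrt N\,\one_{\mathcal T}\big)\,.
\end{equation}

\medskip\noindent\emph{Step 3: the event $\mathcal T$ is rare unless $\lambda$ is close to one.}
Let $\sigma\in A'$. Given $\sigma\in S$, the point $\varphi(\sigma)$ passes all unmarked patterns up to time $t_0$ with probability
\[
\exp\big(-(1-\lambda)t_0\,r(\sigma,\varphi(\sigma))\big)\leq\epsilon_\lambda:=e^{-c(1-\lambda)\sqrt N}\,,
\]
by Lemma \ref{lem:angle}. Let $P_j:=\P(A'_u\neq\varnothing,\ |S|\leq2^j)$. Lemma \ref{lem:harris} with $h(n)=\one_{\{n\leq2^j\}}$ gives
\[
\P(\mathcal T,\ |S|\leq2^j)\leq\epsilon_\lambda\sum_{\sigma\in A'}\P(\sigma\in S,\ |S|\leq2^j)\leq2^j\epsilon_\lambda P_j\,.
\]
The left side is also at most $P_j$. Combining this with Step 2, and splitting \eqref{eq:Delta} dyadically in $|S|$, we obtain
\begin{equation}\label{eq:EDelta}
\E\Delta_+\leq N^{-3}+\frac CN\sum_{j\geq1}2^{-\gamma j/2}\big(1+\sqrt N\min(1,2^j\epsilon_\lambda)\big)P_j\,.
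\end{equation}

\medskip\noindent\emph{Step 4: a differential inequality.}
Let $\alpha$ be the first time $t\geq t_0$ with $|A_t|\leq2^j$, and let $\alpha'$ be the first time $u\geq0$ with $|A'_u|\leq2^j$. If the event defining $P_j$ occurs at $(t,u)$, then $\alpha'\leq u<T'$ and $\alpha\leq t\leq\min(T',t_1)$. So the set of such pairs has area at most
\[
(T'-\alpha')\big(D_\lambda+(T(A)-\alpha)_+\big)\,.
\]
By \eqref{eq:life}, both $T'-\alpha'$ and $(T(A)-\alpha)_+$ have $L^2$ norm at most $Cj$. The Cauchy--Schwarz inequality gives $\iint P_j\dif t\dif u\leq Cj^2(1+g(\lambda))$. With \eqref{eq:gprime} and \eqref{eq:EDelta}, this yields
\[
-g'(\lambda)\leq w(\lambda)(1+g(\lambda))\,,\qquad w(\lambda):=C\sum_{j\geq1}j^22^{-\gamma j/2}\big(1+\sqrt N\min(1,2^j\epsilon_\lambda)\big)\,.
\]
Finally, $\int_0^1\min(1,2^j\epsilon_\lambda)\dif\lambda\leq Cj/\sqrt N$, so $\int_0^1w(\lambda)\dif\lambda\leq C$. Since $g(1)=0$, we conclude that $\log(1+g(0))\leq C$.
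\end{proof}

\section{Proof of Lemma \ref{lem:density}}\label{sec:density}
We use the partial coloring method of Beck \cite{Beck} and Spencer \cite{Spe}, keeping count of the colorings. Let $a:=|\kappa|/12$, and let $\sigma,\sigma'$ be independent and uniform in $\Sigma_N$. Write $x_{j,i}$ for the $i$-th coordinate of $x_j$.

Let $I$ be a set of $n\geq 1$ coordinates, and put $w:=a(nN)^{1/4}$. Let $\xi_j(\sigma)$ be the integer nearest to $\frac1{2w}\sum_{i\in I}x_{j,i}\sigma_i$, with ties rounded up. With $\mu:=w/\sqrt n=a(N/n)^{1/4}$, Hoeffding's inequality gives
\[
\P(|\xi_j|\geq l)\leq2\exp(-(2l-1)^2\mu^2/2)\qquad\text{for integers }l\geq1\,.
\]
To bound the entropy of $\xi_j$, use $-s\log s\leq1-s$ for the value $0$, and $-s\log s\leq\sqrt s$ for the other values. The entropy is then at most $C\mu^{-4}=C_5n/N$. By subadditivity of entropy and Jensen's inequality, with probability at least $\exp(-C_5mn/N)$ we have $\xi_j(\sigma)=\xi_j(\sigma')$ for all $j\leq m$.

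On this event, the set $J:=\{i\in I:\sigma_i\neq\sigma'_i\}$ satisfies $|\sum_{i\in J}x_{j,i}\sigma_i|\leq w$ for all $j$. The set $J$ is independent of $\sigma$, and $\P(|J|<n/3)\leq e^{-n/18}$. Assume that $C_5m\leq N/36$. Averaging over $J$, we find a deterministic $J\subset I$ with $|J|\geq n/3$ and
\begin{equation}\label{eq:partial}
\P\Big(\max_{j\leq m}\Big|\sum_{i\in J}x_{j,i}\sigma_i\Big|\leq a(nN)^{1/4}\Big)\geq e^{-C_5mn/N}(1-e^{-n/36})\,.
\end{equation}

Start with all $N$ coordinates, and repeatedly replace $I$ by $I\setminus J$ until at most $a\sqrt N$ coordinates remain. In round $s=0,1,\dots$ we have $a\sqrt N<n\leq(2/3)^sN$. The events in \eqref{eq:partial} involve disjoint sets of coordinates, and there are $O(\log N)$ of them. So they all occur with probability at least $e^{-3C_5m}/2$. When they do, for every $j\leq m$,
\[
|x_j\cdot\sigma|\leq a\sqrt N\Big(1+\sum_{s\geq0}(2/3)^{s/4}\Big)\leq12a\sqrt N=|\kappa|\sqrt N\,.
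\]
As $\kappa<0$, this places $\sigma$ in every $H(x_j)$.\qed

\small
\begin{thebibliography}{99}
\bibitem{ALS} E.~Abbe, S.~Li, and A.~Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. arXiv:2102.13069.
\bibitem{Alt1} D.~J. Altschuler. Critical window of the symmetric perceptron. arXiv:2205.02319.
\bibitem{Alt2} D.~J. Altschuler. Zero-one laws for random feasibility problems. arXiv:2309.13133.
\bibitem{Beck} J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1, 1981.
\bibitem{Bor} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. In \emph{Proc. STOC}, 2019.
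\bibitem{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. In \emph{Proc. SODA}, 2020.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J.~Bourgain. \emph{J. Amer. Math. Soc.}, 12, 1999.
\bibitem{GL} S.~Gong and S.~Li. Strong freezing in binary perceptron models. arXiv:2610.06275.
\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{Hat} H.~Hatami. A structure theorem for Boolean functions with small total influences. \emph{Ann. of Math.}, 176, 2012.
\bibitem{Hua} B.~Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902.
\bibitem{KR} J.~H. Kim and J.~R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.}, 56, 1998.
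\bibitem{KM} W.~Krauth and M.~M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique}, 50, 1989.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{MORSS} E.~Mossel, R.~O'Donnell, O.~Regev, J.~E. Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154, 2006.
\bibitem{NS} S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron models. In \emph{Proc. SODA}, 2023.
\bibitem{OST} R.~O'Donnell, R.~A. Servedio, and L.-Y. Tan. Fooling polytopes. \emph{J. ACM}, 69, 2022.
\bibitem{PX} W.~Perkins and C.~Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. In \emph{Proc. STOC}, 2021.
\bibitem{SS} A.~Sah and M.~Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701.
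\bibitem{Shm} Y.~Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.
\bibitem{Spe} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.
\bibitem{Tal99} M.~Talagrand. Intersecting random half cubes. \emph{Random Structures Algorithms}, 15, 1999.
\bibitem{Tal21} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.
\bibitem{Xu} C.~Xu. Sharp threshold for the Ising perceptron model. \emph{Ann. Probab.}, 49, 2021. Statement numbers refer to the arXiv version of May 2019.
\end{thebibliography}
\end{document}
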